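\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hy}[1]{$\mathbf{(H_{#1})}$}

\begin{document}

\title{On optimal control of forward-backward stochastic differential
equations with $Z$-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
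\maketitle

\begin{abstract}
We study the existence of optimal controls for multidimensional coupled
forward-backward stochastic differential equations whose coefficients depend
on the second backward variable $Z$. For continuous coefficients of linear
growth, the forward ones being bounded in the backward variables, and for
nonnegative lower semicontinuous costs, an optimal control exists once $Z$ is
relaxed together with the action. Relaxing the action alone is enough if $Z$
enters only the drifts, through a linear term free of the action. It can fail
for every Lipschitz generator $F(Z)$ that is not affine. When the forward
diffusion coefficient has linear growth in $Z$, we also stretch the time scale.
For uniformly well-posed Lipschitz systems, such as uniformly monotone ones,
and under continuity and growth conditions on the data, the minimum is then
attained and equals the infimum over ordinary controls adapted to the Brownian
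motion.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled forward-backward stochastic
differential equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{rcl}
dX_t&=&b(t,X_t,Y_t,Z_t,U_t)\,dt+\sigma(t,X_t,Y_t,Z_t,U_t)\,dW_t,\\
-dY_t&=&h(t,X_t,Y_t,Z_t,U_t)\,dt-Z_t\,dW_t-dM_t,\\
X_0&=&x_0,\qquad Y_T=\varphi(X_T).
\end{array}\right.
\end{equation}
Here $X$, $Y$ and the Brownian motion $W$ have arbitrary dimensions $d$, $k$
and $m$, the martingale $M$ is orthogonal to $W$, and $U$ takes values in a
compact metric space $K$. We ask whether the cost
\begin{equation}\label{COST}
J=g(EY_0)+E\Big[\psi(X_T)+\int_0^T l(t,X_t,Y_t,Z_t,U_t)\,dt\Big]
\end{equation}
attains its infimum. In the Brownian filtration the first term is the usual
$g(Y_0)$. Remark \ref{rem:Y0} explains its form in larger filtrations.

The theory of such equations grew out of the work of Pardoux and Peng
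\cite{PP}; see \cite{MY,PW} for coupled systems. Existence of optimal controls
has been approached in two ways. The first adapts the compactification method
of \cite{EKNJ}. It was used by Bahlali, Gherbal and Mezerdi \cite{BGM}, and by
Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}, whose paper is our starting
point. Their Theorem 3.3 concerns decoupled systems with bounded continuous
coefficients and a generator Lipschitz in $y$. Their Theorem 4.2 concerns
monotone coupled systems with uncontrolled $\sigma$. No coefficient may depend
on $Z$, for lack of tightness of this variable, and the conclusion of
\cite{BKMT} leaves that case open.

The second approach is due to Buckdahn, Labed, Rainer and Tamer \cite{BLRT} and
was carried over to coupled systems in \cite{BKMM,BKM}. There $Y$ is scalar,
the cost is $Y_0$ and the data are Lipschitz. A gradient estimate for the
Hamilton--Jacobi--Bellman equation bounds $Z$ along a minimizing sequence, so
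that $(Z,U)$ can be relaxed as a control with compact range. This tool is not
available for systems or for the cost \eqref{COST}. The case where $\sigma$
depends on $Z$ and $U$ is posed as a problem in \cite[Remark 11]{BKMM}. We also
mention Kr\v{s}ek and Possama\"{\i} \cite{KP}, who use backward equations driven
by martingale measures to obtain optimal contracts under tightness conditions.

We treat both problems with no more than an $L^2$ bound on $Z$. In the first
part, the coefficients are continuous, $h$ and $\varphi$ have linear growth,
$|b|+|\sigma|\le C(1+|x|)$, and the costs are nonnegative and lower
semicontinuous. We prove that an optimal control exists among measure-valued
controls for the pair $(Z,U)$, and that it can be taken in feedback form
(Theorem \ref{thm:main}). No Lipschitz, monotonicity, convexity or
nondegeneracy condition is needed, and solvability of the relaxed system is
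part of the conclusion. If $Z$ enters only $b$ and $h$, through a linear term
free of $U$, it suffices to relax $U$. This contains \cite[Theorem 3.3]{BKMT}
and, for coefficients continuous in time, \cite[Theorem 4.2]{BKMT}, with the
cost read as in \eqref{COST}. Conversely, for every Lipschitz generator $F(z)$
that is not affine, there is a decoupled problem for which relaxing $U$ gives
no optimum (Theorem \ref{thm:affine}). So the question of \cite{BKMT} has a
negative answer in their class of controls and a positive answer in ours.

In the second part, $\sigma$ may depend on all the variables and grow linearly
in $Z$. The forward state can then jump in the limit, and we describe such
limits on a stretched time scale. For uniformly well-posed Lipschitz systems,
under continuity and growth conditions on the data, we prove that an optimal
stretched control exists and that its cost is the infimum over ordinary
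controls in the Brownian filtration (Theorem \ref{thm:full}). This covers
systems that are monotone in the sense of \cite{PW}, uniformly in the action,
and answers the problem of \cite{BKMM} for them in relaxed form.

Several ideas are borrowed. Viewing $(Y_0,Z)$ as controls of a forward system
with a terminal constraint goes back to Ma and Yong \cite{MY}. Compactifying
the range of $Z$ to record both oscillation and concentration is the device of
DiPerna and Majda \cite{DM}. Time stretching is classical in weak convergence
and singular control \cite{Ku,DuMi,Co}, and is combined with Young measures for
deterministic problems in \cite{Ka}. Occupation measures, and the recovery of a
control from a stationary process that is restarted at its terminal time, come
from \cite{BB,KS98}. Our approximation argument builds on the chattering
constructions of \cite{EKNJ,EKM,EKT}.

\section{Formulation of the problem}

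Throughout, $b,\sigma,h,\varphi$ are continuous. We write $\xi=(x,y)$,
$v=(z,u)\in V:=\R^{k\times m}\times K$, and
\[
\beta(t,\xi,v)=\begin{pmatrix}b\\-h\end{pmatrix},\qquad
\Sigma(t,\xi,v)=\begin{pmatrix}\sigma\\z\end{pmatrix},\qquad
\Gamma=\{(x,y):y=\varphi(x)\}.
\]
Each control comes with its own filtered probability space, which satisfies the
usual conditions. Let $q_t$ be a predictable kernel of mass at most one on a
Polish space. A \emph{martingale measure with intensity $q$} is an
$m$-dimensional continuous orthogonal martingale measure $N$ such that
$\langle N^i(B),N^j(B')\rangle_t=\delta_{ij}\int_0^tq_s(B\cap B')\,ds$; see
\cite{EKM}.

In Definitions \ref{def:strict}, \ref{def:relaxed} and \ref{def:double},
$\xi=(X,Y)$ is adapted and c\`adl\`ag, $E\sup_t|\xi_t|^2<\infty$, $X_0=x_0$ and
$\xi_T\in\Gamma$. Moreover $M$ is a square integrable $\R^k$-valued martingale
with $M_0=0$, and $Z$ is predictable with $E\int_0^T|Z_t|^2dt<\infty$.

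\begin{definition}\label{def:strict}
A \emph{strict control} consists of a Brownian motion $W$, a progressive
$K$-valued process $U$ and a solution of \eqref{FBSDE} with $M$ orthogonal to
$W$. It is \emph{strong} if the filtration is the augmented filtration of $W$,
in which case $M=0$. The class of strong controls is $\cU$.
\end{definition}

\begin{definition}\label{def:relaxed}
Suppose that $\sigma$ does not depend on $z$. A \emph{relaxed control} consists
of a predictable probability kernel $q_t$ on $K$, a martingale measure $N$ with
intensity $q$, and processes $X,Y,Z,M$, with $M$ orthogonal to the Brownian
motion $W=N(K)$, such that
\begin{align*}
dX_t&=\int_Kb(t,\xi_t,Z_t,u)\,q_t(du)\,dt+\int_K\sigma(t,\xi_{t-},u)\,N(dt,du),\\
-dY_t&=\int_Kh(t,\xi_t,Z_t,u)\,q_t(du)\,dt-Z_t\,dW_t-dM_t .
\end{align*}
Its cost is \eqref{COST} with $l$ integrated against $q_t$. This class is $\cR$.
\end{definition}

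For coefficients free of $z$, these are the relaxed controls of \cite{BKMT}, by
Theorem \ref{thm:EM} and the Kunita--Watanabe decomposition. The next example
shows that $\cR$ is too small in general, even when $X=W$, the data are smooth
and bounded, $K$ is convex, $h$ is affine in $u$ and $l$ is convex in $u$.

\begin{example}\label{ex:circle}
Let $T=2$, $d=m=1$, $X=W$, $Y=(Y^1,Y^2)\in\mathbb{C}^2=\R^4$, and let $K$ be the
closed unit disc of $\mathbb{C}$. Put $c(w)=|w|^2/(1+|w|^2)$, and let $\chi$ be
smooth, positive on $[0,1)$ and zero on $[1,2]$. Take $\varphi=0$, $\psi=g=0$ and
\[
h^1=u+\frac{2c(z^1)\,y^1}{1+|y^1|^2},\qquad h^2=\chi(t)\,e^{2\pi i\,c(z^1)},
\qquad l=c(y^2)+\chi(t)|u|^2 .
\]
Let $e_n(t)$ alternate between $0$ and $1$ on intervals of length $1/n$. On
$[0,1]$ put $U=0$, $Y^1_t=\exp(i\int_0^te_n\,dW)$ and $Z^1=ie_nY^1$. On $(1,2]$
put $U=Y^1_1$, $Y^1_t=(2-t)Y^1_1$ and $Z^1=0$. With
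$Y_t^2=\int_t^2\chi(s)(-1)^{e_n(s)}ds$ and $Z^2=0$, this defines strong controls
whose costs tend to $0$.

A relaxed control of zero cost would have $Y^2\equiv0$. This is impossible,
because the drift of $Y^2$ has modulus $\chi(t)$. Letting $Z_t$ depend on $u$
would not help, since zero cost also forces $q_t=\delta_0$ for a.e.\ $t<1$.
\end{example}

Here $Z$ oscillates on an interval where the action is constant. We therefore
relax $Z$ itself.

\begin{definition}\label{def:double}
A \emph{doubly relaxed control} consists of a predictable probability kernel
$\lambda_t$ on $V$ with $E\int_0^T\!\int|z|^2\lambda_t(dv)dt<\infty$, a
martingale measure $N$ with intensity $\lambda$, and processes $\xi,M$, with $M$
orthogonal to every $N(B)$, such that
\begin{equation}\label{eq:double}
d\xi_t=\int_V\beta(t,\xi_t,v)\,\lambda_t(dv)\,dt
+\int_V\Sigma(t,\xi_{t-},v)\,N(dt,dv)+(0,dM_t).
\end{equation}
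Its cost is \eqref{COST} with $l$ integrated against $\lambda_t$. This class is
$\cD$.
\end{definition}

Strict controls correspond to $\lambda_t=\delta_{(Z_t,U_t)}$.

Besides oscillating, $|Z_t|^2dt$ may concentrate. To follow the system during a
concentration we use the clock $ds=(1+|Z_t|^2)dt$. Put
\[
\rho(v)=\frac1{1+|z|^2},\qquad \hat\beta=\rho\beta,\qquad
\hat\Sigma=\sqrt\rho\,\Sigma,\qquad \ell=\rho\, l .
\]
A \emph{compactification} is a compact metric space $A$ containing $V$ as a
dense open subset, together with extensions of these four functions to
$[0,T]\times\R^{d+k}\times A$. We require that $\rho=0$ off $V$, that
$\rho,\hat\beta,\hat\Sigma$ be continuous, that $\ell\ge0$ be lower
semicontinuous, and that
\begin{equation}\label{eq:growth}
|\hat\beta(t,\xi,a)|+|\hat\Sigma(t,\xi,a)|\le C(1+|\xi|).
\end{equation}
Each of Sections 3 and 4 specifies its compactification.

\begin{definition}\label{def:stretched}
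A \emph{stretched control} consists of a point $y_0\in\R^k$, a predictable
kernel $(\hat q_s)_{s\ge0}$ on $A$ with $\hat q_s(A)\le1$ and finite
\emph{energy} $\mathcal E=E\int_0^\infty\hat q_s(A)\,ds$, a martingale measure
$\hat N$ with intensity $\hat q$, and a continuous adapted solution of
\begin{equation}\label{eq:stretched}
\left\{
\begin{array}{ll}
d\tau_s=\int_A\rho(a)\,\hat q_s(da)\,ds,&\tau_0=0,\\[3pt]
d\hat\xi_s=\int_A\hat\beta(\tau_s,\hat\xi_s,a)\,\hat q_s(da)\,ds
+\int_A\hat\Sigma(\tau_s,\hat\xi_s,a)\,\hat N(ds,da),\quad&\hat\xi_0=(x_0,y_0).
\end{array}\right.
\end{equation}
Almost surely, $\tau_\infty=T$ and the limit
$\hat\xi_\infty=(\hat X_\infty,\hat Y_\infty)$ must exist and lie in $\Gamma$.
The cost is
\[
J=g(y_0)+E\Big[\psi(\hat X_\infty)
+\int_0^\infty\!\!\int_A\ell(\tau_s,\hat\xi_s,a)\,\hat q_s(da)\,ds\Big].
\]
This class is $\cT$.
\end{definition}

Thus $\tau$ is the physical time, and actions in $A\setminus V$ move the state
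while it stands still.

\begin{remark}\label{rem:Y0}
The cost in \cite{BKMT} contains $Eg(Y_0)$ in place of $g(EY_0)$. The two agree
when $\cF_0$ is trivial. With $Eg(Y_0)$ and right-continuous filtrations, the
minimum need not be attained even under the assumptions of
\cite[Theorem 3.3]{BKMT}. Take $T=1$, $K=[-1,1]$, $dX_t=U_tdt$, $x_0=0$, $h=0$,
$\psi=0$ and
\[
\varphi(x)=(x\wedge1)\vee(-1),\qquad l=1\wedge(|x|-t)^2,\qquad g=1\wedge y^2 .
\]
The controls $U_t=\operatorname{sign}(W_\eps)1_{t>\eps}$ cost at most $\eps^2$.
Zero cost forces $X_t=tX_1$ with $|X_1|=1$. Then $X_1$ is measurable for
$\cF_{0+}=\cF_0$, so that $Y_0=X_1$ and $g(Y_0)=1$. The quantity that passes to
the limit is $EY_0$, the value of $Y$ before a randomization at time $0$.
\end{remark}

\noindent\textbf{Notations.} Matrices carry the Euclidean norm and $^*$ denotes
transposition. The mass of a measure $\mu$ is $\|\mu\|$. Derivatives in $\xi$
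are written $\nabla$. The constant $C$ may change from line to line, and
$u_0\in K$ is fixed. For $\Theta=(X,Y,Z)$ we put
$\|\Theta\|^2=E[\sup_t|(X_t,Y_t)|^2+\int_0^T|Z_t|^2dt]$.

\section{Control of FBSDEs with forward coefficients bounded in $(Y,Z)$}

All of $b,\sigma,h,l$ may depend on $(t,x,y,z,u)$. We make two assumptions.

\medskip
\Hy{1} The functions $b,\sigma,h,\varphi$ are continuous, and
\[
|b|+|\sigma|+|\varphi|\le C(1+|x|),\qquad |h|\le C(1+|x|+|y|+|z|).
\]

\Hy{2} The functions $l,\psi,g$ are lower semicontinuous with values in
$[0,\infty]$.

\medskip
Costs bounded from below reduce to \Hy{2} by adding constants. Our first main
result is the following.

\begin{theorem}\label{thm:main}
Under \Hy{1} and \Hy{2}, the class $\cD$ is not empty and $J$ attains its
infimum on $\cD$. The optimal control can be chosen so that
$\lambda_t=\bar\eta(t,X_t,Y_t,\cdot)$, $dt\otimes P$-a.e., for a Borel kernel
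$\bar\eta$.
\end{theorem}

The next theorem addresses whether the relaxation of $Z$ can be avoided.

\begin{theorem}\label{thm:affine}
(i) Assume \Hy{1} and \Hy{2}. Suppose that $\sigma$ and $l$ do not depend on
$z$, and that $\beta=\beta_0(t,\xi,u)+\beta_1(t,\xi)z$, where $\beta_1(t,\xi)$
is a linear map. Then $\cR$ is not empty and $J$ attains its infimum on $\cR$.

(ii) Let $k,m\ge1$, and let $F:\R^{k\times m}\to\R^k$ be Lipschitz and not
affine. There is a decoupled problem with generator $h=F(z)$, with $d=k+1$,
$K=\{-1,1\}$, $\psi=g=0$ and bounded Lipschitz $b(x,u)$, $\sigma(x,u)$,
$\varphi(x)$, $l(x,y)$, for which $J$ does not attain its infimum on $\cR$.
\end{theorem}

In this section $A=\{\hat z\in\R^{k\times m}:|\hat z|\le1\}\times K$, and $V$ is
embedded by $\hat z=\sqrt\rho\,z$, so that $\rho=1-|\hat z|^2$. On
$A\setminus V$ we set
\[
\hat\beta=0,\qquad\hat\Sigma=\begin{pmatrix}0\\\hat z\end{pmatrix},\qquad\ell=0 .
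\]
By \Hy{1} and \Hy{2}, this is a compactification. Lemmas
\ref{lem:compact}--\ref{lem:moment} do not use \Hy{1} and hold for any
compactification.

The proof takes limits of occupation measures rather than of processes. Let
\[
\cL f(t,\xi,a)=\rho\,\partial_tf+\hat\beta\cdot\nabla f
+\tfrac12\operatorname{tr}(\hat\Sigma\hat\Sigma^*\nabla^2f).
\]
An \emph{occupation triple} $(y_0,\mu,\nu)$ consists of $y_0\in\R^k$, a finite
measure $\mu$ on $[0,T]\times\R^{d+k}\times A$ and a probability $\nu$ on
$\Gamma$ such that
\begin{equation}\label{eq:LP}
\int f(T,\xi)\,\nu(d\xi)-f(0,x_0,y_0)=\int\cL f\,d\mu,\qquad
f\in C_c^\infty(\R^{1+d+k}).
\end{equation}
Its \emph{size} is $|y_0|+\|\mu\|$ and its \emph{cost} is
$g(y_0)+\int\psi(x)\,\nu(d\xi)+\int\ell\,d\mu$.

\begin{lemma}\label{lem:compact}
Let $(y_0^n,\mu_n,\nu_n)$ be occupation triples of bounded size. There is an
occupation triple whose cost is at most the lower limit of their costs.
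\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball and to $0$ outside
the ball of radius $2$. Let $R\ge R_0:=1+\sup_n|(x_0,y_0^n)|$, and take
$f(t,\xi)=\chi(\xi/R)$ for $t\in[0,T]$. By \eqref{eq:growth},
$|\cL f|\le C1_{\{R<|\xi|<2R\}}$ with $C$ independent of $R$. So \eqref{eq:LP}
gives
\[
\nu_n(|\xi|\ge2R)\le C\mu_n(R<|\xi|<2R).
\]
Summing over $R=R_0,2R_0,\dots,2^{j-1}R_0$ yields
$j\,\nu_n(|\xi|\ge2^jR_0)\le C\|\mu_n\|$. Hence $(\nu_n)$ is tight.

Take a subsequence that realizes the lower limit and along which $y_0^n\to y_0$,
$\nu_n\to\nu$ weakly and $\mu_n\to\mu$ vaguely. The set $\Gamma$ is closed, and
$\cL f$ is continuous with compact support. So the limit is an occupation
triple. The inequality for the costs holds because $g,\psi,\ell$ are
nonnegative and lower semicontinuous.
\end{proof}

\begin{lemma}\label{lem:super}
(i) Every stretched control defines an occupation triple with the same cost and
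with size $|y_0|+\mathcal E$.

(ii) For every occupation triple there is a stretched control whose cost is not
larger. It has the form $\hat q_s=1_{s\le S}\,\eta(\tau_s,\hat\xi_s,\cdot)$, with
$S$ a stopping time and $\eta$ a Borel kernel.
\end{lemma}

\begin{proof}
(i) Let $\nu$ be the law of $\hat\xi_\infty$, define $\mu$ by
\begin{equation}\label{eq:occ}
\int F\,d\mu=E\int_0^\infty\!\!\int_AF(\tau_s,\hat\xi_s,a)\,\hat q_s(da)\,ds,
\end{equation}
and apply It\^o's formula. The stochastic integral is bounded in $L^2$ because
$\mathcal E<\infty$.

(ii) \emph{Step 1: a stationary process.} Write $p=(t,\xi)$ and
$p_0=(0,x_0,y_0)$, and regard $\nu$ as a measure on $\{T\}\times\Gamma$. Extend
the coefficients to $t\in\R$ by replacing $t$ with $(t\vee0)\wedge T$. Choose a
continuous $\kappa:\R^{1+d+k}\to(0,1]$ that vanishes at infinity, slowly enough
that $\int\kappa^{-1}d\nu<\infty$. Add to $A$ an isolated action $\dagger$, and
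put
\[
\cA f(p,a)=\cL f(p,a)\quad(a\in A),\qquad
\cA f(p,\dagger)=\kappa(p)\,(f(p_0)-f(p)).
\]
Let $\pi=c^{-1}(\mu+\kappa^{-1}\nu\otimes\delta_\dagger)$, where $c$ makes $\pi$
a probability. Then \eqref{eq:LP} says that $\int\cA f\,d\pi=0$. Write
$\pi=\pi_0(dp)\,\eta(p,da)$, with $\eta(p,\{\dagger\})=0$ for
$p\notin\{T\}\times\Gamma$. By Theorem \ref{thm:KS}, there is a stationary
process $\Xi$ with marginal $\pi_0$ such that
\[
f(\Xi_s)-\int_0^s\!\!\int\cA f(\Xi_r,a)\,\eta(\Xi_r,da)\,dr
\]
is a martingale for all $f\in C_c^\infty$. Regularizing countably many of these
martingales, we may take $\Xi$ c\`adl\`ag in the one-point compactification.

Let $\chi_R(p)=\chi(p/R)$, with $\chi$ a cutoff as in the previous proof. By
optional stopping, the probability that $\Xi$ leaves the ball of radius $2R$
before time $L$ is at most $\pi_0(|p|>R)+L\int|\cA\chi_R|\,d\pi$. This tends to
$0$ as $R\to\infty$, because $\cA\chi_R\to0$ pointwise and boundedly by
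\eqref{eq:growth}. So $\Xi$ is c\`adl\`ag in $\R^{1+d+k}$, and it stays in the
closed set $[0,T]\times\R^{d+k}$, which carries $\pi_0$.

By localization and \cite[Theorem II.2.42]{JS}, $\Xi$ is a semimartingale whose
characteristics are read off from $\cA$. Its jumps occur at the bounded rate
$\kappa(\Xi_{s-})\eta(\Xi_{s-},\{\dagger\})$ and lead from $\{T\}\times\Gamma$
to $p_0$. After removal of the jumps it has drift
$\int_A(\rho,\hat\beta)\,d\eta$, and a continuous local martingale part in the
variable $\xi$ only, with covariance $\int_A\hat\Sigma\hat\Sigma^*d\eta$. If
$\zeta_1,\zeta_2,\dots$ are the successive jump times, then for Borel $F\ge0$
\begin{equation}\label{eq:jumps}
E\sum_{\zeta_i\le L}F(\Xi_{\zeta_i-})=\frac Lc\int F\,d\nu .
\end{equation}

\emph{Step 2: one excursion.} By \eqref{eq:jumps},
$P^0(d\omega,\{i\})=c\,1_{\{\zeta_i\le1\}}P(d\omega)$ is a probability on
$\Omega\times\{1,2,\dots\}$. On the $i$-th copy of $\Omega$ use the filtration
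$(\cF_{\zeta_i+s})_{s\ge0}$, and put $S=\zeta_{i+1}-\zeta_i$ and
\[
(\tau_s,\hat\xi_s)=\Xi_{\zeta_i+s}\ \ (s<S),\qquad
(\tau_s,\hat\xi_s)=\Xi_{\zeta_{i+1}-}\ \ (s\ge S).
\]
Let $\hat q_s$ be the restriction to $A$ of
$1_{s\le S}\,\eta(\tau_s,\hat\xi_s,\cdot)$. Since
$\{\zeta_i\le1\}\in\cF_{\zeta_i}$, optional sampling and Theorem \ref{thm:EM}
show that \eqref{eq:stretched} holds on an extension of this space.

For Borel $F\ge0$ put
$H_i=\int_{\zeta_i}^{\zeta_{i+1}\wedge(\zeta_i+L)}F(\Xi_s)\,ds$. By
stationarity, and because the excursions are disjoint, for every integer $j\ge1$
\[
\frac jc\,E^0\int_0^{S\wedge L}F(\tau_s,\hat\xi_s)\,ds
=E\sum_{\zeta_i\le j}H_i\le(j+L)\int F\,d\pi_0 .
\]
Divide by $j$, let $j\to\infty$ and then $L\to\infty$. This gives
$E^0\int_0^SF(\tau_s,\hat\xi_s)ds\le c\int F\,d\pi_0$. With $F=1$ we get
$E^0S\le c$. So the energy is finite, and the excursion ends with a jump, that
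is, in $\{T\}\times\Gamma$. We have thus built a stretched control. With
$F=\int_AF'(\cdot,a)\,\eta(\cdot,da)$, we see that its measure \eqref{eq:occ} is
at most $\mu$.

Finally, repeat the argument with
$H_i=F(\Xi_{\zeta_{i+1}-})1_{\{\zeta_{i+1}\le\zeta_i+L\}}$, using
\eqref{eq:jumps} for the upper bound. The law of the end point is at most $\nu$,
hence equal to $\nu$. As $\ell\ge0$, the cost has not increased.
\end{proof}

\begin{lemma}\label{lem:moment}
If $|\beta|+|\Sigma|\le C(1+|\xi|+|z|)$, every stretched control satisfies
$E\sup_s|\hat\xi_s|^2<\infty$.
\end{lemma}

\begin{proof}
On $A$ we have $|\hat\beta|\le C\sqrt\rho\,(1+\sqrt\rho\,|\xi|)$ and
$|\hat\Sigma|\le C(1+\sqrt\rho\,|\xi|)$. Put
\begin{equation}\label{eq:gamma}
\gamma_t=\inf\{s:\tau_s>t\},\qquad0\le t\le T,
\end{equation}
so that $\gamma_T=\infty$. Let $\zeta$ be the exit time of $\hat\xi$ from a
large ball and $e(t)=E\sup_{s\le\gamma_t\wedge\zeta}|\hat\xi_s|^2$. The
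Cauchy--Schwarz and Doob inequalities and $\tau_\infty=T$ give
\[
e(t)\le C\Big(1+|y_0|^2+\mathcal E
+E\int_0^{\gamma_t\wedge\zeta}|\hat\xi_s|^2d\tau_s\Big)
\le C\Big(1+|y_0|^2+\mathcal E+\int_0^te(r)\,dr\Big).
\]
Apply Gronwall's lemma and let the radius of the ball tend to infinity.
\end{proof}

From now on \Hy{1} is in force. For $w\in\R^k\setminus\{0\}$, let $\varpi_w$ be
$|w|^2$ times the Dirac mass at $(\hat z,u_0)\in A\setminus V$, where $\hat z$
has columns $w/|w|,0,\dots,0$. Put $\varpi_0=0$. Then
\begin{equation}\label{eq:varpi}
\int_A\cL f(t,\xi,a)\,\varpi_w(da)=\tfrac12\nabla_y^2f(t,\xi)[w,w].
\end{equation}
So any second order Taylor remainder in the variable $y$ can be stored, at no
cost, as mass on $A\setminus V$. The next two lemmas rest on this observation.

\begin{lemma}\label{lem:real}
(i) Every doubly relaxed control defines an occupation triple with the same
cost, whose size is bounded by a constant depending only on the data.

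(ii) Every stretched control defines a doubly relaxed control with the same
cost. If the former is as in Lemma \ref{lem:super}(ii), the latter has the
feedback form of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
(i) By \Hy{1}, $E\sup_t|X_t|^2\le C$. It\^o's formula gives
\[
E|Y_t|^2+E\int_t^T\!\!\int|z|^2d\lambda_s\,ds+E|M_T-M_t|^2
=E|\varphi(X_T)|^2+2E\int_t^T\!\!\int Y_s\cdot h\,d\lambda_s\,ds .
\]
Since $2y\cdot h\le C(1+|\xi|^2)+\frac12|z|^2$, Gronwall's lemma yields
\begin{equation}\label{eq:apriori}
E|Y_0|^2+E\int_0^T\!\!\int|z|^2d\lambda_t\,dt+E|M_T|^2\le C .
\end{equation}
Put $y_0=Y_{0-}=EY_0$, so that the jump $\Delta Y_0$ is centred. Write
$d\langle M^c\rangle=\sum_{j\le k}w^j(w^j)^*d\alpha$, where
$\alpha=\operatorname{tr}\langle M^c\rangle$ and the $w^j$ are the columns of
$(d\langle M^c\rangle/d\alpha)^{1/2}$. Let $\nu$ be the law of $\xi_T$ and
\begin{align*}
\mu=E\Big[&\int_0^T\delta_{(t,\xi_t)}\otimes(\rho^{-1}\lambda_t)\,dt
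+\sum_{j\le k}\int_0^T\delta_{(t,\xi_t)}\otimes\varpi_{w^j_t}\,d\alpha_t\\
&+\sum_{0\le t\le T}\int_0^12(1-r)\,
\delta_{(t,X_t,Y_{t-}+r\Delta Y_t)}\otimes\varpi_{\Delta Y_t}\,dr\Big].
\end{align*}
Apply It\^o's formula to $f(t,\xi_t)$ between $0-$ and $T$, and write the jump
terms with Taylor's integral remainder. There is no cross bracket between $M$
and $N$, so \eqref{eq:varpi} gives \eqref{eq:LP}. Moreover
\[
\|\mu\|=T+E\int_0^T\!\!\int|z|^2d\lambda_t\,dt+E|M_T|^2+E|Y_0-y_0|^2,
\]
so \eqref{eq:apriori} bounds the size. The costs agree because $\ell=0$ off $V$.

(ii) With $\gamma$ as in \eqref{eq:gamma}, use the filtration
$(\cF_{\gamma_t})$ and put $\xi_t=\hat\xi_{\gamma_t}$. This process is
c\`adl\`ag, ends in $\Gamma$, and has a square integrable supremum by Lemma
\ref{lem:moment}. Let $r_s=\int\rho\,d\hat q_s$. As $d\tau_s=r_sds$, we have
$r_{\gamma_t}>0$ for a.e.\ $t$. Taking a predictable version of $\lambda$, define
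\[
\lambda_t=\frac{\rho\,\hat q_{\gamma_t}}{r_{\gamma_t}},\qquad
N_t(B)=\int_0^{\gamma_t}\!\!\int_B\sqrt\rho\,d\hat N,\qquad
M_t=\int_{\gamma_0}^{\gamma_t}\!\!\int_{A\setminus V}\hat z\,d\hat N .
\]
A change of variable gives, for Borel $F\ge0$,
\begin{equation}\label{eq:change}
\int_0^t\!\!\int_VF(t',\xi_{t'},v)\,\lambda_{t'}(dv)\,dt'
=\int_0^{\gamma_t}\!\!\int_VF(\tau_s,\hat\xi_s,v)\,\rho(v)\,\hat q_s(dv)\,ds .
\end{equation}
On an interval where $\tau$ is constant, $\hat q_s(V)=0$ a.e., so integrals
over $V$ are constant there. Hence $N(B)$ is continuous and starts from $0$. By
optional sampling and \eqref{eq:change}, $N$ is a martingale measure with
intensity $\lambda$. Likewise $M$ is a square integrable martingale, and it is
orthogonal to $N$ because $V$ and $A\setminus V$ are disjoint.

The identity
$\int_0^t\!\int H\,dN=\int_0^{\gamma_t}\!\int_VH(\tau_s,v)\sqrt\rho\,d\hat N$
holds for simple predictable $H$, and extends by isometry. Also
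$\xi_{\tau_s-}=\hat\xi_s$ for $d\tau$-a.e.\ $s$. Splitting the integrals in
\eqref{eq:stretched} between $V$ and $A\setminus V$ now gives
\eqref{eq:double}, with $X_0=x_0$ and
$Y_0=y_0+\int_0^{\gamma_0}\!\int_{A\setminus V}\hat z\,d\hat N$. Thus
$EY_0=y_0$, and the costs agree by \eqref{eq:change}. For the last assertion,
take for $\bar\eta$ the normalization of $\rho\,\eta$.
\end{proof}

\begin{lemma}\label{lem:nonempty}
There exists an occupation triple.
\end{lemma}

\begin{proof}
\emph{Step 1: a discrete system.} Let $\eps=T/n$ and $t_i=i\eps$. Let
$e_1,\dots,e_n$ be independent and uniform on the $m+1$ vertices of a regular
simplex of $\R^m$, normalized to have mean $0$ and identity covariance. Write
$E_i$ for the expectation given $e_1,\dots,e_i$. Let $h_n$ be the projection of
$h$ on the ball of radius $n$. We solve, with $v_i=(Z_i,u_0)$,
\begin{equation}\label{eq:discrete}
\begin{array}{ll}
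X_{i+1}=X_i+\eps\,b(t_i,\xi_i,v_i)+\sqrt\eps\,\sigma(t_i,\xi_i,v_i)\,e_{i+1},
\quad&X_0=x_0,\\[2pt]
Y_{i+1}=Y_i-\eps\,h_n(t_i,\xi_i,v_i)+\sqrt\eps\,Z_ie_{i+1},&Y_n=\varphi(X_n).
\end{array}
\end{equation}
Given an adapted sequence $(Y_i,Z_i)_{i<n}$, compute $X$ from the first line.
Then put $Y'_n=\varphi(X_n)$ and, backwards in $i$,
\[
Y'_i=E_iY'_{i+1}+\eps\,h_n(t_i,\xi_i,v_i),\qquad
Z'_i=\eps^{-1/2}E_i[Y'_{i+1}e_{i+1}^*].
\]
The map $(Y,Z)\mapsto(Y',Z')$ is continuous on a finite dimensional space, and
its range is bounded by \Hy{1}. By Brouwer's theorem it has a fixed point. This
point solves \eqref{eq:discrete}, because $1$ and the coordinates of $e_{i+1}$
form an orthonormal basis of the functions of $e_{i+1}$.

By \Hy{1}, $\max_iE|X_i|^4\le C$, uniformly in $n$. Furthermore
\[
E|Y_{i+1}|^2=E|Y_i-\eps h_n|^2+\eps E|Z_i|^2
\ge(1-C\eps)E|Y_i|^2+\tfrac\eps2E|Z_i|^2-C\eps .
\]
With $R_i=1+|\xi_i|+|Z_i|$, it follows that for large $n$
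\begin{equation}\label{eq:disbound}
\max_iE|\xi_i|^2+\eps\sum_{i<n}ER_i^2\le C .
\end{equation}

\emph{Step 2: passage to the limit.} Put $w_i=\xi_{i+1}-\xi_i$,
$D_i=\sqrt\eps\,Z_ie_{i+1}$ and $\Omega_i=\{R_i\le\eps^{-1/8}\}$. Let $\nu_n$ be
the law of $\xi_n$ and
\[
\mu_n=\sum_{i<n}E\Big[1_{\Omega_i}\frac{\eps}{\rho(v_i)}\,\delta_{(t_i,\xi_i,v_i)}
+1_{\Omega_i^c}\int_0^12(1-r)\,\delta_{(t_{i+1},\xi_i+rw_i)}\otimes\varpi_{D_i}\,dr\Big].
\]
By \eqref{eq:disbound}, $|Y_0|+\|\mu_n\|$ is bounded and $(\nu_n)$ is tight. Fix
$f\in C_c^\infty$. We compare $E_if(t_{i+1},\xi_{i+1})-f(t_i,\xi_i)$ with the
conditional expectation of the $i$-th term of $\int\cL f\,d\mu_n$.

On $\Omega_i$ we have $h_n=h$ for large $n$, and $|w_i|\le C\sqrt\eps R_i$. By a
third order expansion the error is at most
$C\eps^{3/2}R_i^3\le C\eps^{9/8}$. These errors add up to $O(\eps^{1/8})$.

On $\Omega_i^c$ we write
\[
f(t_{i+1},\xi_{i+1})-f(t_i,\xi_i)=O(\eps)+\nabla f(t_{i+1},\xi_i)\cdot w_i
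+\int_0^1(1-r)\nabla^2f(t_{i+1},\xi_i+rw_i)[w_i,w_i]\,dr .
\]
Here $|E_iw_i|\le C\eps R_i$ and
$|w_i-(0,D_i)|\le C\sqrt\eps(1+|X_i|)+C\eps R_i$. By \eqref{eq:varpi}, the error
is at most $C\eps R_i(1+|X_i|)+C\eps^{3/2}R_i^2$. Now
$\eps\sum_iP(\Omega_i^c)\le C\eps^{1/4}$ by \eqref{eq:disbound}. By H\"older's
inequality with exponents $2,4,4$, the expectations of these errors add up to
$O(\eps^{1/16})$.

So $(Y_0,\mu_n,\nu_n)$ satisfies \eqref{eq:LP} up to an error that tends to $0$
for each $f$. A limit point, taken as in Lemma \ref{lem:compact}, is an
occupation triple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:nonempty}, \ref{lem:super}(ii) and \ref{lem:real}(ii), $\cD$
is not empty. Lemma \ref{lem:real}(i) turns a minimizing sequence into
occupation triples of bounded size. Lemma \ref{lem:compact} gives a triple of
cost at most $\inf_\cD J$. Lemmas \ref{lem:super}(ii) and \ref{lem:real}(ii)
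turn it into an element of $\cD$ in feedback form, without increasing the cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
(i) By Theorem \ref{thm:main}, it suffices to pass between $\cD$ and $\cR$
without changing the cost. Given an element of $\cD$, project $\lambda$ and $N$
on $K$, put $Z_t=\int z\,\lambda_t(dv)$, and replace $M$ by
$M+\int\!\int(z-Z_t)\,N(dt,dv)$. This martingale is orthogonal to $W=N(V)$. By
the form of $\beta$, $\sigma$ and $l$, we obtain an element of $\cR$ with the
same $(X,Y)$ and the same cost.

Conversely, take an element of $\cR$. Projection on the stable space of
integrals against $N$ gives
\[
\int Z\,dW+M=\int\!\!\int\tilde Z_t(u)\,N(dt,du)+M',
\]
with $M'$ orthogonal to $N$ and $\tilde Z$ square integrable. Taking brackets
with $W$ shows that $Z_t=\int\tilde Z_t(u)\,q_t(du)$. The images of $q_t$ and
$N$ under $u\mapsto(\tilde Z_t(u),u)$, together with $M'$, define an element of
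$\cD$ with the same $(X,Y)$ and the same cost.

(ii) Since $F$ is continuous and not affine, there are $z_1,z_{-1}$ with
\begin{equation}\label{eq:mid}
F\big(\tfrac12(z_1+z_{-1})\big)\ne\tfrac12\big(F(z_1)+F(z_{-1})\big).
\end{equation}
Let $\chi$ be a cutoff on $\R^k$ as in Lemma \ref{lem:compact}. Let
$X=(X',X'')\in\R^k\times\R$ start from $0$ and follow
\[
dX'_t=-F(\chi(X'_t)z_{U_t})\,dt+\chi(X'_t)z_{U_t}\,dW_t,\qquad dX''_t=U_t\,dt .
\]
Outside the ball of radius $2$, $X'$ moves with constant velocity $-F(0)$. So it
stays in the ball of radius $2+T|F(0)|$. Let $\varphi(x)$ be the projection of
$x'$ on that ball, and $l=1\wedge(|y-x'|^2+|x''|^2)$. For a strong control, the
backward equation is solved by $Y=X'$, $Z=\chi(X')z_U$. Controls alternating
rapidly between $1$ and $-1$ show that $\inf_\cR J=0$.

A relaxed control of zero cost has $X''=0$, hence
$q_t=\frac12(\delta_1+\delta_{-1})$ a.e., and $Y=X'$ on $[0,T)$. Taking brackets
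with $W$ gives $Z_t=\frac12\chi(X'_t)(z_1+z_{-1})$. Until $X'$ leaves the unit
ball, the equality of the drifts of $Y$ and $X'$ contradicts \eqref{eq:mid}.
\end{proof}

A convexity condition gives strict controls. As in \cite{BLRT}, excess variance
of $Y$ is absorbed by the orthogonal martingale.

\begin{corollary}\label{cor:strict}
Assume \Hy{1}, \Hy{2} and $\min_\cD J<\infty$. Suppose that for each $(t,\xi)$
the set
\[
\left\{\left(\beta(t,\xi,v),\ \Sigma\Sigma^*(t,\xi,v)
+\begin{pmatrix}0&0\\0&Q\end{pmatrix},\ r\right):\
v\in V,\ Q=Q^*\ge0,\ l(t,\xi,v)\le r<\infty\right\}
\]
is convex, $Q$ being a $k\times k$ matrix. Then $\min_\cD J$ is attained by a
strict control.
\end{corollary}

\begin{proof}
Take an optimal element of $\cD$. A convex set in finite dimension contains the
mean of every integrable random vector with values in it. So, $dt\otimes P$-a.e.,
the above set at $(t,\xi_t)$ contains $\int(\beta,\Sigma\Sigma^*,l)\,d\lambda_t$.
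Measurable selection gives predictable $v_t=(Z_t,U_t)$ and $Q_t$ that represent
this point. In particular $l(t,\xi_t,v_t)\le\int l\,d\lambda_t$ and
$|Z_t|^2+\operatorname{tr}Q_t=\int|z|^2d\lambda_t$.

By the representation theorem for continuous martingales, on an extension
\[
\Lambda:=\int\!\!\int\Sigma\,dN
=\int\Sigma(t,\xi_{t-},v_t)\,dW_t+\Big(0,\int Q_t^{1/2}dW'_t\Big).
\]
The Brownian motion $(W,W')$ is built from integrals against $\Lambda$ and
against an independent Brownian motion, so it is orthogonal to $M$. Replacing
$M$ by $M+\int Q^{1/2}dW'$ gives the required strict control.
\end{proof}

For coefficients free of $z$, this condition follows from the convexity of
$(b,\sigma\sigma^*,h,l)(t,\xi,K)$ assumed in \cite[Corollary 3.7]{BKMT}. Indeed,
as $z$ and $Q$ vary, the middle entry runs through all nonnegative symmetric
matrices with upper left block $\sigma\sigma^*$.

\section{Control of fully coupled FBSDEs}

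We now drop \Hy{1} and let $b$ and $\sigma$ be unbounded in $(y,z)$. The class
$\cD$ is then too small.

\begin{example}\label{ex:jump}
Let $T=2$, $k=m=1$, $K=[-1,1]$, $X=(X',X'')$, $x_0=0$, $h=0$, $\psi=g=0$ and
\begin{gather*}
dX'_t=U_t\,dt,\qquad dX''_t=Z_t\,dW_t,\qquad Y_2=X'_2,\\
l=\big(|x'|-(t-1)^+\big)^2+(1-t)^+y^2+(x''-y)^2 .
\end{gather*}
For $U_t=\operatorname{sign}(W_1-W_{1-1/n})1_{t>1}$ we have $X''=Y$, $|Y|\le1$,
and $Y=0$ on $[0,1-1/n]$. So the infimum is $0$. An element of $\cD$ with zero
cost would have $X'_t=(t-1)^+X'_2$ and $|X'_2|=1$, hence $|Y_t|=1$ for $t>1$.
It would also have $Y_t=0$ for $t<1$, and $X''=Y$ on $[0,2)$. This contradicts
the continuity of $X''$.
\end{example}

We therefore work in $\cT$. We keep \Hy{2} and introduce the following
assumptions.

\medskip
\Hy{3} The functions $b,\sigma,h,\varphi,l$ are finite and continuous, and
\[
|\beta|\le C(1+|\xi|)(1+|z|^2),\qquad|\sigma|\le C(1+|\xi|)(1+|z|).
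\]
The functions $(t,\xi)\mapsto(\rho\beta,\sqrt\rho\,\sigma,\rho l)(t,\xi,v)$,
$v\in V$, are uniformly bounded and equicontinuous on each compact set.

\medskip
\Hy{4} The functions $b,\sigma,h$ are Lipschitz in $\theta=(x,y,z)$, uniformly
in $(t,u)$, and $\varphi$ is Lipschitz. The functions $g,\psi$ are finite and
continuous. For each $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{eq:Q}
|l(t,\theta',u)-l(t,\theta,u)|+|\psi(x')-\psi(x)|
\le\eps(1+|\theta|^2)+C_\eps|\theta'-\theta|^2 .
\end{equation}

\Hy{5} In the Brownian filtration, for every progressive $K$-valued $U$ and
every $\vartheta\in L^2(\cF_T;\R^k)$, the system \eqref{FBSDE} with terminal
condition $Y_T=\varphi(X_T)+\vartheta$ has a unique solution $\Theta^\vartheta$
of finite norm. With $C$ independent of $U$ and $\vartheta$,
\[
\|\Theta^0\|\le C,\qquad\|\Theta^\vartheta-\Theta^0\|\le C\|\vartheta\|_{L^2}.
\]

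\begin{remark}
Condition \eqref{eq:Q} holds for bounded continuous costs, and for costs whose
gradient in $\theta$ has linear growth, uniformly in $(t,u)$. For continuous
data that do not depend on $t$, \Hy{4} implies \Hy{3}. For continuous
coefficients that are Lipschitz as in \Hy{4}, assumption \Hy{5} holds in the
decoupled case by the classical estimates, and in the monotone case by Lemma
\ref{lem:mono}. Example \ref{ex:jump} satisfies \Hy{2}--\Hy{5}, as one sees by
solving for $X'$, $(Y,Z)$ and $X''$ in turn.
\end{remark}

Under \Hy{3}, let $A$ be the closure of the image of $V$ under
\[
v\longmapsto\big(\sqrt\rho\,z,\ u,\ (\rho\beta,\sqrt\rho\,\sigma,\rho l)(\cdot,\cdot,v)\big),
\]
where the last factor carries the topology of locally uniform convergence. By
Ascoli's theorem $A$ is compact and metrizable. The functions
$\rho=1-|\sqrt\rho\,z|^2$, $\hat\beta$, $\hat\Sigma$ and $\ell$ extend
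continuously to it, and $V=\{\rho>0\}$. This is the compactification used in
our second main result.

\begin{theorem}\label{thm:full}
Assume \Hy{2} and \Hy{3}.

(i) Suppose that $\inf_\cT J<\infty$, that $g(y)\to\infty$ as $|y|\to\infty$,
and that $l\ge c|z|^2-C$ for some $c>0$. Then $J$ attains its infimum on $\cT$.

(ii) Suppose instead that \Hy{4} and \Hy{5} hold. Then $\cT$ is not empty, $J$
attains its infimum on $\cT$, and
\[
\min_\cT J=\inf_\cU J .
\]
Moreover the cost of every stretched control is a limit of costs of strong
controls.
\end{theorem}

The difficulty in (ii) is that $Z$ cannot be chosen freely, since it is
determined by $U$. We first choose it freely all the same, and miss the terminal
condition by a small amount. Assumption \Hy{5} then corrects the error. We
write $\mathcal W_2$ for the metrizable convergence in law together with second
moments.

\begin{lemma}\label{lem:shoot}
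Assume \Hy{2}--\Hy{4} and fix a stretched control. There are finitely valued
processes $v^n=(Z^n,U^n)$, progressive for the Brownian filtration, such that
the solutions of
\begin{equation}\label{eq:forward}
d\xi^n_t=\beta(t,\xi^n_t,v^n_t)\,dt+\Sigma(t,\xi^n_t,v^n_t)\,dW_t,\qquad
\xi^n_0=(x_0,y_0),
\end{equation}
satisfy $\xi^n_T\to\hat\xi_\infty$ in $\mathcal W_2$ and
$E\int_0^Tl(t,\xi^n_t,v^n_t)\,dt\to E\hat c_\infty$, where
$\hat c_s=\int_0^s\!\int\ell(\tau_r,\hat\xi_r,a)\,\hat q_r(da)\,dr$.
\end{lemma}

\begin{proof}
By \Hy{4} and the density of $V$, the functions $\hat\beta,\hat\Sigma$ are
Lipschitz in $\xi$, uniformly in $(t,a)$, and $0\le\ell\le C(1+\rho|\xi|^2)$. By
Lemma \ref{lem:moment}, as $R\to\infty$,
\begin{equation}\label{eq:R}
\hat\xi_R\to\hat\xi_\infty\text{ in }L^2,\qquad
\hat c_R\to\hat c_\infty\text{ in }L^1,\qquad
E\big[(T-\tau_R)(1+|\hat\xi_R|^2)\big]\to0 .
\end{equation}
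We fix $R$ and approximate $(\tau_R,\hat\xi_R,\hat c_R)$ in three steps. Within
each step the horizon is finite and the coefficients have uniform linear growth.
So all moments of the states and of the accumulated costs are bounded, and
convergence in probability implies convergence in $L^2$.

\emph{Step 1: finitely many actions.} For $n>1/T$ choose a Borel map
$\mathsf v_n:A\to V$ with finite range that moves each point by at most $1/n$.
Put
\[
\kappa_n=\frac{T-1/n}{T+R\sup_A|\rho\circ\mathsf v_n-\rho|},
\]
so that $\kappa_n<1$ and $\kappa_n\to1$. On $[0,R]$, define
$(\tau^n,\hat\xi^n,\hat c^n)$ by the equations of $(\tau,\hat\xi,\hat c)$, with
$a$ replaced by $\mathsf v_n(a)$ in the coefficients, $\hat q$ by
$\kappa_n\hat q$, and $\hat N$ by $\sqrt{\kappa_n}\hat N$. The process $\tau^n$
is explicit, converges uniformly to $\tau$, and satisfies
\begin{equation}\label{eq:room}
\tau^n_R\le T-1/n .
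\end{equation}
The equation for $\hat\xi^n$ is Lipschitz. Along the path of $\hat\xi$, its
coefficients converge to the original ones in $L^2(\hat q_s(da)\,ds\,dP)$, by
dominated convergence. Gronwall's lemma gives
$E\sup_{s\le R}|\hat\xi^n_s-\hat\xi_s|^2\to0$. Then $\hat c^n_R\to\hat c_R$ by
the continuity of $\ell$.

\emph{Step 2: time discretization.} Fix $n$ and let $v_1,\dots,v_L$ be the
values of $\mathsf v_n$. Put $p^j_s=\kappa_n\hat q_s(\mathsf v_n=v_j)$ for
$s\le R$, and $p^j_s=0$ for $s>R$. On an extension there is an $mL$-dimensional
Brownian motion $(B^1,\dots,B^L)$ such that, on $[0,R]$,
\[
\sqrt{\kappa_n}\,\hat N(ds,\{\mathsf v_n=v_j\})=(p_s^j)^{1/2}dB^j_s .
\]
Let $\eps=R/I\le1/n$ with $I$ an integer. For $1\le i\le I$ put
\[
w_i^j=\int_{(i-1)\eps}^{i\eps}p^j_s\,ds,\qquad
G_i^j=(w_i^j/\eps)^{1/2}\big(B^j_{(i+1)\eps}-B^j_{i\eps}\big).
\]
Starting from $t_1=0$, $\bar\xi_1=(x_0,y_0)$ and $\bar c_1=0$, define
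\begin{equation}\label{eq:euler}
\begin{gathered}
t_{i+1}=t_i+\sum_j\rho(v_j)w_i^j,\qquad
\bar c_{i+1}=\bar c_i+\sum_j\ell(t_i,\bar\xi_i,v_j)\,w_i^j,\\
\bar\xi_{i+1}=\bar\xi_i+\sum_j\big(\hat\beta(t_i,\bar\xi_i,v_j)\,w_i^j
+\hat\Sigma(t_i,\bar\xi_i,v_j)\,G_i^j\big).
\end{gathered}
\end{equation}
This is the Euler scheme on $[0,R+\eps]$ for the system of Step 1, with $p^j$
replaced by $0$ on $[0,\eps)$ and by $w_i^j/\eps$ on $[i\eps,(i+1)\eps)$. These
delayed averages are adapted and bounded by $1$, and they converge to $p^j$ in
$ds\otimes P$-measure as $\eps\to0$. The Gronwall argument of Step 1 therefore
gives
\[
(t_{I+1},\bar\xi_{I+1},\bar c_{I+1})\to(\tau^n_R,\hat\xi^n_R,\hat c^n_R)
\quad\text{in }L^2 .
\]
In fact $t_{I+1}=\tau^n_R$. Note also that, given
$(w_1,G_1,\dots,w_{i-1},G_{i-1},w_i)$, the vectors $G_i^j$, $j\le L$, are
independent centred Gaussians with covariances $w_i^j\,\mathrm{Id}$.

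\emph{Step 3: return to physical time.} Let $W$ be a Brownian motion on
$[0,\infty)$ with its own filtration, and let $v_0=(0,u_0)$. We build a control
together with a copy of $(w_i,G_i)_{i\le I}$. Use $v_0$ on $[0,\eps]$, and
extract from $W_\eps$ independent uniform variables, one for each $i$. At time
$\eps+t_i$, use the $i$-th of them to draw $w_i$ from its conditional law given
$(w_1,G_1,\dots,w_{i-1},G_{i-1})$. Then apply $v_1,\dots,v_L$ in turn, $v_j$
being held for a time $\rho(v_j)w_i^j$. Let $G_i^j$ be $\rho(v_j)^{-1/2}$ times
the increment of $W$ during that time.

Each duration is known when its interval starts. By the strong Markov property
and induction on $i$, the new sequence $(w_i,G_i)$ has the same law as the old
one. In particular the stopping time $T_*=\eps+t_{I+1}$ is at most $T$, by
\eqref{eq:room}. Use $v_0$ again on $[T_*,T]$.

Let $\xi$ solve \eqref{eq:forward} for this control, and let $c_t$ be its
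running cost up to time $t$. Since $\hat\beta=\rho\beta$,
$\hat\Sigma=\sqrt\rho\,\Sigma$ and $\ell=\rho l$, the recursion \eqref{eq:euler}
is an Euler scheme for $(\xi,c)$ on the stopping times $\eps+t_i$. It omits the
interval $[0,\eps]$ and shifts the time argument by $\eps$. Its mesh is at most
$\eps$, because $\sum_jw_i^j\le\eps$ and $\rho\le1$. The controls take values in
a finite set that does not depend on $\eps$. So the laws of $\xi$ are tight in
$C([0,T];\R^{d+k})$, with bounded moments, and freezing the coefficients along
$\xi$ causes an error that tends to $0$ in $L^2(dt\otimes P)$. By Gronwall's
lemma and the continuity of $l$,
\[
(\xi_{T_*},c_{T_*})-(\bar\xi_{I+1},\bar c_{I+1})\to0\quad\text{in }L^2 .
\]
Letting $\eps\to0$ and then $n\to\infty$, we obtain
$(T_*,\xi_{T_*},c_{T_*})\to(\tau_R,\hat\xi_R,\hat c_R)$ in $\mathcal W_2$.

\emph{Step 4: the last interval.} After $T_*$ we have $z=0$. Conditioning at
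$T_*$ gives
\[
E\big[|\xi_T-\xi_{T_*}|^2+c_T-c_{T_*}\big]
\le C\,E\big[(T-T_*)(1+|\xi_{T_*}|^2)\big],
\]
with $C$ independent of $\eps$, $n$ and $R$. By Step 3 and \eqref{eq:R}, the
right-hand side tends to $0$ when $\eps\to0$, $n\to\infty$ and $R\to\infty$, in
this order. A diagonal sequence has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
(i) By continuity, $\ell\ge c(1-\rho)-C\rho$ on $A$. Since $\tau_\infty=T$, we
get $J\ge g(y_0)+c\,\mathcal E-(c+C)T$. So $|y_0|+\mathcal E$ is bounded along a
minimizing sequence. Apply Lemmas \ref{lem:super}(i), \ref{lem:compact} and
\ref{lem:super}(ii).

(ii) By It\^o's formula, a strong control defines an occupation triple with the
same cost: $y_0=Y_0$, $\nu$ is the law of $(X_T,Y_T)$, and
\[
\mu=E\int_0^T(1+|Z_t|^2)\,\delta_{(t,X_t,Y_t,Z_t,U_t)}\,dt .
\]
By \Hy{5} these triples have bounded size. Applying Lemmas \ref{lem:compact} and
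\ref{lem:super}(ii) to a minimizing sequence in $\cU$, we find a stretched
control of cost at most $\inf_\cU J$. It remains to prove the last assertion of
the theorem, which implies $\inf_\cU J\le\inf_\cT J$.

Fix a stretched control of cost $J$. Let $\xi^n=(X^n,Y^n)$ and $(Z^n,U^n)$ be
given by Lemma \ref{lem:shoot}, and put $\Theta^n=(X^n,Y^n,Z^n)$ and
$\vartheta_n=Y^n_T-\varphi(X^n_T)$. The functions $|y-\varphi(x)|^2$ and
$\psi(x)$ are continuous with quadratic growth, and $\hat\xi_\infty\in\Gamma$.
Hence $\vartheta_n\to0$ in $L^2$, and
\[
g(y_0)+E\Big[\psi(X^n_T)+\int_0^Tl(t,\Theta^n_t,U^n_t)\,dt\Big]\to J .
\]
Now $\Theta^n$ is the solution in \Hy{5} for the control $U^n$ and the
perturbation $\vartheta_n$. Let $\tilde\Theta^n$ be the solution for $U^n$
without perturbation, which is a strong control. By \Hy{5},
$\|\tilde\Theta^n\|\le C$ and $\|\tilde\Theta^n-\Theta^n\|\to0$. Thus
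$g(\tilde Y^n_0)\to g(y_0)$. By \eqref{eq:Q}, the remaining parts of the two
costs differ by at most $C\eps+CC_\eps\|\tilde\Theta^n-\Theta^n\|^2$, for every
$\eps>0$. So the costs of these strong controls converge to $J$.
\end{proof}

In the Lipschitz case, the relaxation of Section 3 therefore does not lower the
value either.

\begin{corollary}\label{cor:gap}
Assume \Hy{1}, \Hy{2}, \Hy{4} and \Hy{5}. Suppose that $l$ is continuous and
that $l=o(|z|^2)$ as $|z|\to\infty$, locally uniformly in $(t,\xi,u)$. Then
$\min_\cD J=\inf_\cU J$.
\end{corollary}

\begin{proof}
The functions $\rho\beta$, $\sqrt\rho\,\sigma$ and $\rho l$ tend to $0$ locally
uniformly as $|z|\to\infty$. So \Hy{3} holds, and the compactifications of
Sections 3 and 4 coincide. Lemmas \ref{lem:super} and \ref{lem:real} give
$\min_\cD J=\min_\cT J$, and Theorem \ref{thm:full}(ii) applies.
\end{proof}

\section{Conclusion}

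Along a minimizing sequence, $Z$ can oscillate and it can concentrate. Theorem
\ref{thm:affine}(ii) and Examples \ref{ex:circle} and \ref{ex:jump} show that
each effect can prevent existence for Lipschitz systems. Recording oscillations
by a measure on $(z,u)$ restores existence under \Hy{1} and \Hy{2}, where
concentration only produces the orthogonal martingale. When $\sigma$ grows
linearly in $z$, the stretched clock records concentration as well, and under
\Hy{2}--\Hy{5} the resulting minimum is the value of the original problem. We
have not proved this equality of values for merely continuous coefficients, and
we have not considered coefficients that are only measurable in time.

\section{Appendix}

We first state two known results. The first is due to El Karoui and M\'el\'eard
\cite[Sections III and IV]{EKM}.

\begin{theorem}\label{thm:EM}
Let $q_t$ be a predictable kernel of mass at most one on a Polish space, and let
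$H_t(a)$ be a predictable matrix-valued function with $m$ columns. Let $\Lambda$
be a continuous local martingale with $\Lambda_0=0$ and
$\langle\Lambda\rangle=\int\!\int H_tH_t^*(a)\,q_t(da)\,dt$. Then, on an
extension of the filtered space, there is a martingale measure $N$ with
intensity $q$ such that $\Lambda=\int\!\int H\,dN$.
\end{theorem}

The second is a special case of a theorem of Kurtz and Stockbridge
\cite{KS98,KS01}. See also \cite[Theorem 1.8 and Remark 1.4]{KS17}, with no
singular part.

\begin{theorem}\label{thm:KS}
Let $A'$ be a compact metric space, and let
$\cA:C_c^\infty(\R^n)\to C_0(\R^n\times A')$ be linear. Suppose that
$\cA f(p,a)\le0$ whenever $f(p)=\sup f\ge0$. Let $\pi=\pi_0(dp)\,\eta(p,da)$ be a
probability with $\int\cA f\,d\pi=0$ for all $f$. Then there is a stationary
process $\Xi$ with marginal $\pi_0$ such that, for all $f$,
\[
f(\Xi_s)-\int_0^s\!\!\int_{A'}\cA f(\Xi_r,a)\,\eta(\Xi_r,da)\,dr
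\]
is a martingale for the completed right-continuous filtration of $\Xi$.
\end{theorem}

Finally we check that the monotonicity condition of Peng and Wu, taken uniformly
in the action, implies \Hy{5}. The computation is the standard one from
\cite{PW}. Below, $\Delta$ denotes the difference between the values at two
points $\theta,\theta'$, with the same $(t,u)$.

\begin{lemma}\label{lem:mono}
Let $b,\sigma,h,\varphi$ be continuous, and Lipschitz as in \Hy{4}. Suppose that
there are a $k\times d$ matrix $G$ and constants $c_1,c_2,c_3\ge0$ such that
\begin{gather*}
\langle G\Delta b,\Delta y\rangle-\langle\Delta h,G\Delta x\rangle
+\langle G\Delta\sigma,\Delta z\rangle
\le-c_1|G\Delta x|^2-c_2\big(|G^*\Delta y|^2+|G^*\Delta z|^2\big),\\
\langle\Delta\varphi,G\Delta x\rangle\ge c_3|G\Delta x|^2 .
\end{gather*}
Suppose also that either $G$ is injective and $c_1,c_3>0$, or $G^*$ is injective
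and $c_2>0$. Then \Hy{5} holds.
\end{lemma}

\begin{proof}
Existence and uniqueness under these conditions are proved in
\cite[Section 2]{PW}, where the coefficients and the terminal function may be
random. Let $\Delta\Theta=\Theta^\vartheta-\Theta^0$. It\^o's formula for
$\langle G\Delta X,\Delta Y\rangle$ gives
\[
c_3E|G\Delta X_T|^2+E\int_0^T\!\big(c_1|G\Delta X|^2+c_2|G^*\Delta Y|^2
+c_2|G^*\Delta Z|^2\big)dt\le C\|\vartheta\|_{L^2}\|\Delta\Theta\| .
\]
In the first case this controls $\Delta X$ and $\Delta X_T$. We then apply the
Lipschitz estimate for the backward equation, followed by that for the forward
equation. In the second case it controls $(\Delta Y,\Delta Z)$, and we apply
them in the opposite order. Either way,
\[
\|\Delta\Theta\|^2\le C\big(\|\vartheta\|_{L^2}^2
+\|\vartheta\|_{L^2}\|\Delta\Theta\|\big),
\]
which is the stability estimate. The coefficients at $\theta=0$ are bounded in
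$(t,u)$. So the same comparison between $\Theta^0$ and the zero process gives
$\|\Theta^0\|^2\le C(1+\|\Theta^0\|)$. No constant depends on $U$.
\end{proof}

\end{document}
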